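# Four Sample Complexity Regimes for Robust Mean Estimation with Independent Laplace Noise

Claude

*Autonomous unpublished manuscript*

**Keywords:** robust mean estimation, noise-oblivious contamination, minimax lower bounds

## Abstract

We determine, up to polylogarithmic factors, the sample complexity of estimating a mean in $\mathbb R^d$ when an adversary corrupts an $\alpha$ fraction of the points before independent Laplace noise is added to every coordinate. The result covers every dimension, every $\alpha\le 1/200$, and every $\ell_2$ accuracy $\varepsilon\le\alpha$. For constant $\alpha$, the sample complexity takes four successive forms as the dimension grows:
$$
\frac{d^{3/2}}{\varepsilon^{3}},\qquad \frac{d^{7/8}}{\varepsilon^{21/4}},\qquad \frac{d^{1/2}}{\varepsilon^{7}},\qquad \frac{d}{\varepsilon^{4}}.
$$
The transitions occur at $d=\varepsilon^{-18/5}$, $\varepsilon^{-14/3}$ and $\varepsilon^{-6}$.

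In particular, Li's coordinate-wise guarantee of $\widetilde O(d^2/\varepsilon^4)$ samples improves to $\widetilde O(d^{3/2}/\varepsilon^3)$. For this noise, the improved bound is nearly optimal among all estimators up to dimension $\varepsilon^{-18/5}$, and suboptimal in polynomially larger dimensions. The lower bound combines three kinds of outliers, which together nearly cancel the linear and quadratic terms of the likelihood ratio. Our matching estimator runs in polynomial time in the first regime. In the other three we bound only its sample size.

# Chapter 1. Introduction

## 1.1 Background

Robust statistics asks what can be learned from a sample in which some points do not follow the model. In Huber's model [Hub64] the outliers are arbitrary, and an $\alpha$ fraction of them forces error $\Omega(\alpha)$ on every estimator of a Gaussian or Laplace mean. Li [Li23] showed that this barrier disappears against a *noise-oblivious* adversary, who must act before the noise is added. The model is also called mean-shift contamination, and it appears in large-scale hypothesis testing [Efr04].

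For Gaussian noise, Kotekal and Gao [KG25] found the one-dimensional minimax rate, which shows that Li's $2^{O(1/\varepsilon^2)}$ samples are necessary. They also asked for lower bounds under other noise distributions. Diakonikolas, Iakovidis, Kane, and Pittas [DIKP25] gave a Gaussian algorithm whose cost is polynomial in $d$ and $2^{1/\varepsilon^2}$.

For Laplace noise and small constant $\alpha$, Li proved that $\widetilde O(d^2/\varepsilon^4)$ samples suffice. There are two standard Laplace distributions on $\mathbb R^d$: the *elliptical* one, which is rotation invariant, and the *product* one, which has independent coordinates. Li states the theorem for the former. However, the algorithm reads one coordinate at a time, so its guarantee holds for any noise with Laplace marginals, including the product distribution.

Kalavasis, Kothari, Li, and Zampetakis [KKLZ26] extended the Fourier method to other distributions with slowly decaying characteristic functions. Diakonikolas, Iakovidis, Kane, and Liu [DIKL26] gave a Fourier criterion that, under regularity conditions, describes the sample complexity up to a polynomial. For Laplace noise they list the upper bound $\widetilde O(d\alpha^2/\varepsilon^4)$, which is what their criterion gives for the elliptical distribution. They also list the one-dimensional lower bound $\Omega((\alpha/\varepsilon)^{1/2})$.

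For the product distribution, these results leave a gap between the uncorrupted rate $d/\varepsilon^2$ and Li's $d^2/\varepsilon^4$. They also leave a basic question open. When the noise is independent across coordinates, can anything be gained by looking at the coordinates together?

## 1.2 Our Results and Techniques

Let $n^*(d,\alpha,\varepsilon)$ be the number of samples needed for $\ell_2$ error $\varepsilon$ under product Laplace noise (Definition 1). Put $r=\varepsilon/\alpha$, and define $k_*=k_*(d,r)$ by the following table.

| Regime | Dimension | $k_*$ | $k_*\sqrt d/r^3$ |
|---|---|---|---|
| I | $d\le r^{-18/5}$ | $d$ | $d^{3/2}r^{-3}$ |
| II | $r^{-18/5}\le d\le r^{-14/3}$ | $d^{3/8}r^{-9/4}$ | $d^{7/8}r^{-21/4}$ |
| III | $r^{-14/3}\le d\le r^{-6}$ | $r^{-4}$ | $d^{1/2}r^{-7}$ |
| IV | $d\ge r^{-6}$ | $d^{1/2}r^{-1}$ | $d\,r^{-4}$ |

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that the following hold for product Laplace noise, for all $d\ge1$ and $0<\varepsilon\le\alpha\le1/200$.*

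1. *$\displaystyle n^*(d,\alpha,\varepsilon)\ge \frac{c}{\log^4(2/r)}\cdot\frac{k_*\sqrt d}{\alpha^2r^3}$.*
2. *$\displaystyle n^*(d,\alpha,\varepsilon)\le C\log^C(d/\varepsilon)\cdot\frac{k_*\sqrt d}{\alpha^2r^3}$. In regime I, this is attained by a polynomial time algorithm that estimates each coordinate separately.*

Equivalently, for constant $\alpha$, the optimal error from $n$ samples is the following, up to polylogarithmic factors.

| $n$ | $[d,d^{5/3}]$ | $[d^{5/3},d^2]$ | $[d^2,d^{7/3}]$ | $[d^{7/3},\infty)$ |
|---|---|---|---|---|
| Error | $(d/n)^{1/4}$ | $(\sqrt d/n)^{1/7}$ | $(d^{7/8}/n)^{4/21}$ | $\sqrt d/n^{1/3}$ |

The theorem shows that the bound $\widetilde O(d\alpha^2/\varepsilon^4)$ cannot hold for the product distribution. It fails by a polynomial factor at $d=r^{-s}$ for every fixed $2<s<6$. We prove no lower bound for the elliptical distribution when $d\ge2$.

**Lower bound.** We divide the coordinates into $k$ blocks and hide one sign in each block. The kinks of the Laplace density reveal about $\alpha^2r^3/\sqrt d$ nats per sample. If the adversary can conceal everything else, then $k\sqrt d/(\alpha^2r^3)$ samples are needed.

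An outlier opposite to the mean cancels the linear term of the likelihood ratio. The remaining quadratic term gives the rate $d/r^4$, which is familiar from high-dimensional mixtures [DWYZ23]. To cancel this term too, we use a random *background* of outliers whose coordinates lie in $\{0,\pm a\}$. The background can absorb the quadratic term if, up to logarithms, $k\lesssim r^{-4}$ and $a\gtrsim k^2r^4/d$.

Because of the kinks, shifts of size $a$ imitate smaller shifts imperfectly. A third kind of outlier, the *mirror*, reflects this imperfection so that it enters only at second order. The resulting leakage is $\alpha^2r^4a^2$, which is within budget when $k\lesssim d^{3/8}r^{-9/4}$. These constraints, together with $k\le d$, give the first three values of $k_*$. The use of Chebyshev polynomials to match moments in the background follows a standard approach [LNS99; WY19].

**Upper bound.** Following [DIKP25], we repeatedly use a reweighted second moment matrix to shrink the subspace in which the mean is uncertain. Their weights rely on Gaussian identities. We instead filter each sample using a random half of its coordinates and estimate moments from the other half. We also clip the coordinates at a scale that shrinks with the subspace. This reaches dimension $\widetilde O(k_*)$. We finish by searching a cover, as in [DIKP25; DIKL26], using a test that pools the kinks of all the coordinates.

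# Chapter 2. Preliminaries

## 2.1 Notations

Let $D$ be the distribution on $\mathbb R^d$ whose coordinates are independent with density $\frac12e^{-|x|}$. Its covariance is $2I$, so normalizing to identity covariance only rescales $\varepsilon$ by $\sqrt2$. We write $\delta_z$ for the point mass at $z$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The norm $\|\cdot\|$ is the Euclidean norm for vectors, the operator norm for matrices, and the $L^2(D)$ norm for functions. For functions, $F=G+O(t)$ means $\|F-G\|\le Ct$.

From the table, $\sqrt d\le k_*\le d$ always, and $k_*\ge\sqrt d/r$ in regimes II–IV. In regimes I–III,
$$
k_*=\min\{d,\ d^{3/8}r^{-9/4},\ r^{-4}\}.
$$

## 2.2 Noise-Oblivious Contamination Model

**Definition 1** ([Li23])**.** *An adversary picks $\mu,z_1,\dots,z_n\in\mathbb R^d$ such that $z_j=\mu$ for all but at most $\alpha n$ indices. The estimator receives $X_j=z_j+\eta_j$ in random order, where the $\eta_j\sim D$ are independent. We let $n^*(d,\alpha,\varepsilon)$ be the least $n$ for which some estimator achieves $\|\hat\mu-\mu\|\le\varepsilon$ with probability at least $2/3$ against every adversary.*

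Samples with $z_j=\mu$ are *inliers*, and the others are *outliers*.

## 2.3 Concentration Inequalities

**Fact 2.1.** *Let the $Z_j$ be independent with mean zero.*

1. *(Hoeffding [Hoe63]) If $|Z_j|\le b_j$, then $\Pr[|\sum Z_j|>t]\le2\exp(-t^2/(2\sum b_j^2))$.*
2. *(Bernstein; see [Tro12]) If the $Z_j$ are symmetric $k\times k$ matrices with $\|Z_j\|\le b$ and $\|\sum\mathbb EZ_j^2\|\le v$, then $\Pr[\|\sum Z_j\|\ge t]\le2k\exp(-ct^2/(v+bt))$.*
3. *(Hanson–Wright; see [RV13]) If $|Z_j|\le1$, the matrix $A$ has zero diagonal, and $t\ge1$, then $\Pr[|Z^{\mathrm T}AZ|>t\|A\|_F]\le2e^{-ct}$.*

## 2.4 Median

**Lemma 2.2.** *Let $\alpha\le1/200$ and $\Lambda\ge1$. Given $N\ge C(d+\Lambda)/\alpha^2$ samples with at most $2\alpha N$ outliers, one can find $\theta$ such that $\|\theta-\mu\|\le100\alpha$ with probability at least $1-e^{-\Lambda}$. For $d=1$, one can take the median.*

*Proof.* For a unit vector $v$, the variable $\langle v,\eta\rangle$ is symmetric and log-concave with variance $2$. Chebyshev's inequality gives it mass at least $1/4$ in $[0,2]$, where its density is nonincreasing. Hence $\Pr[\langle v,\eta\rangle>24\alpha]\le\frac12-3\alpha$.

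By Hoeffding's inequality, the median of the $\langle v,X_j\rangle$ is within $24\alpha$ of $\langle v,\mu\rangle$, except with probability $4e^{-c\alpha^2N}$. Take a union bound over a $\frac12$-net of the sphere of size at most $5^d$. Output any $\theta$ whose projections are within $24\alpha$ of all these medians. Then $|\langle v,\theta-\mu\rangle|\le48\alpha$ on the net, so $\|\theta-\mu\|\le96\alpha$. □

## 2.5 Polynomial Extrapolation

**Lemma 2.3.** *For every integer $\ell\ge1$, there are nodes $t_0,\dots,t_\ell\in[1/(8\ell^2),1/2]$ and real weights $w_j$ with $\sum|w_j|\le4$ such that $\sum w_jf(t_j)=f(0)$ for every polynomial $f$ of degree at most $\ell$.*

*Proof.* Map $[-1,1]$ affinely onto the given interval. Let the $t_j$ be the images of the extrema $\cos(j\pi/\ell)$ of the Chebyshev polynomial $T_\ell$, and let the $w_j$ be the Lagrange basis polynomials evaluated at $0$. Since $0$ lies outside the interval, the signs of the $w_j$ alternate. Thus $\sum|w_j|=|T_\ell(x_0)|$, where $x_0$ is the preimage of $0$. Finally, $|x_0|\le1+\ell^{-2}\le\cosh(2/\ell)$, so $|T_\ell(x_0)|\le\cosh2<4$. □

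# Chapter 3. Lower Bound for Robust Mean Estimation

For a finitely supported complex measure $\nu$ on $\mathbb R^d$, let $L[\nu]$ be the density of $\nu*D$ with respect to $D$. The map $L$ is linear, and $L[\delta_0]=1$.

In Sections 3.1–3.3, we assume $d=km$ and write $x=(x_1,\dots,x_k)$ with blocks $x_b\in\mathbb R^m$. For $\sigma\in\{\pm1\}^k$, let $s_\sigma=(\sigma_1\mathbf 1,\dots,\sigma_k\mathbf 1)$, where $\mathbf 1\in\mathbb R^m$ is the all-ones vector.

## 3.1 Expanding the Likelihood Ratio

**Lemma 3.1.** *Let $F_b,G_b$ be mean-zero complex functions of the block $x_b$, with $\sum\|F_b\|^2\le v$ and $\sum\|G_b\|^2\le v$.*

1. *The terms of degree at least $j$ in the expansion of $\prod(1+F_b)$ sum to a function of squared norm at most $v^je^v$.*
2. *$\|\prod(1+F_b)-\prod(1+G_b)\|^2\le(1+v)e^v\sum\|F_b-G_b\|^2$.*

*Proof.* Products over distinct sets of blocks are orthogonal, and those of degree $s$ have total squared norm at most $v^s/s!$. This proves part 1.

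For part 2, let $K_b=F_b-G_b$ and $H_b=G_b+tK_b$ for $t\in[0,1]$. Then $\sum\|H_b\|^2\le v$. The derivative of $\prod(1+H_b)$ in $t$ is $\sum_bK_b\prod_{b'\ne b}(1+H_{b'})$. Since each $K_b$ has mean zero, its squared norm is at most
$$
e^v\Big(\sum\|K_b\|^2+\Big(\sum\|K_b\|\|H_b\|\Big)^2\Big)\le(1+v)e^v\sum\|K_b\|^2.
$$
Integrating over $t$ finishes the proof. □

On one block, the likelihood ratio of a shift by $u\mathbf 1$ is $L_u(x)=\prod_{i\le m}e^{|x_i|-|x_i-u|}$. Write
$$
L_{\pm u}=1\pm A_u+B_u,\qquad S(x)=\sum_{i\le m}\operatorname{sign}(x_i).
$$
Under $x\mapsto-x$, the functions $A_u$ and $S$ are odd and $B_u$ is even. All three have mean zero, and $\|S\|^2=m$.

**Lemma 3.2.** *If $u>0$ and $mu^2\le1$, then*
$$
\|A_u-uS\|^2+\|B_u\|^2\le C(mu^3+m^2u^4),\qquad \|A_u\|^2+\|B_u\|^2\le Cmu^2.
$$

*Proof.* In one coordinate, let $f(x)=e^{|x|-|x-u|}-1$. This function has mean zero, and $|f|\le2u$. Outside $[0,u]$ it equals $e^{u\operatorname{sign}(x)}-1$, so it is within $u^2$ of $u\operatorname{sign}(x)$. The interval $[0,u]$ has probability at most $u/2$. Therefore $\|f-u\operatorname{sign}\|^2\le6u^3$.

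It follows that the linear part of $L_u=\prod(1+f(x_i))$ is within squared distance $6mu^3$ of $uS$. By Lemma 3.1, applied to single coordinates, the higher terms have squared norm at most $Cm^2u^4$. The first bound follows because $A_u-uS$ and $B_u$ are the odd and even parts of $L_u-1-uS$. It implies the second. □

For a mean-zero function $F$ on one block, define
$$
E_1(F)=\sum_b\sigma_bF(x_b),\qquad E_2(F)=\sum_{b<b'}\sigma_b\sigma_{b'}F(x_b)F(x_{b'}).
$$
We have $\|E_2(F)\|\le k\|F\|^2$. Since $E_2$ is quadratic in $F$,
$$
E_2(F-G)+E_2(F+G)-2E_2(F)=2E_2(G).\tag{1}
$$
If $du^2\le1$, Lemmas 3.1 and 3.2 let us replace $L[\delta_{us_\sigma}]$ by $\prod(1+u\sigma_bS(x_b))$ and then discard degrees three and higher. This gives
$$
\big\|L[\delta_{us_\sigma}]-1-uE_1(S)-u^2E_2(S)\big\|^2\le C\Big(d|u|^3+\frac{d^2u^4}{k}+d^3u^6\Big).\tag{2}
$$

## 3.2 Cancelling the Linear Term

In this section and the next, $\alpha\in(0,1/2]$ and $r\in(0,1]$ are free parameters. Set
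$$
\beta=\frac r{\sqrt d},\qquad h=\frac{\alpha\beta}{3(1-\alpha)},\qquad u=\sqrt{\beta^2+h\beta},\qquad \tau=\frac{r^3}{\sqrt d}+\frac{r^4}k+r^6.
$$
The true mean will be $\mu_\sigma=hs_\sigma$. Note that $\|\mu_\sigma\|\ge\alpha r/3$, $h\le\alpha\beta$, and $u^2\le2r^2/d$.

The first third of the outliers is placed at $-\beta s_\sigma$. Because $(1-\alpha)h=\alpha\beta/3$, equation (2) gives
$$
L\Big[(1-\alpha)\delta_{\mu_\sigma}+\frac\alpha3\delta_{-\beta s_\sigma}\Big]=1-\frac{2\alpha}3+\frac\alpha3u^2E_2(S)+O(\alpha\sqrt\tau).\tag{3}
$$

## 3.3 Cancelling the Quadratic Term

**Lemma 3.3.** *Let $\ell=\lceil3\log_2(2/r)\rceil$ and $\rho=16\ell r$. Suppose that*
$$
k\le\min\{d^{3/8}\rho^{-9/4},\ \rho^{-4}\}.
$$
*Then there are finitely supported probability measures $P_\sigma$, for $\sigma\in\{\pm1\}^k$, and $P_0$ such that*
$$
P_\sigma(\{\mu_\sigma\})\ge1-\alpha,\qquad P_0(\{0\})\ge\tfrac12,\qquad \|L[P_\sigma]-L[P_0]\|^2\le C\alpha^2\tau.
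$$

*Proof.* Let
$$
a=\max\Big\{\rho\sqrt{k/d},\ \frac{k^2\rho^4}d\Big\},\qquad W=\frac{A_a}{a}.
$$
We first check that
$$
ma^2\le1,\qquad r^4(a+ma^2)^2\le C\tau.\tag{4}
$$
If the first term attains the maximum, then $ma^2=\rho^2\le k^{-1/2}$ and $a^2\le\sqrt k/d\le d^{-1/2}$, which gives (4). Otherwise $ma=k\rho^4\le1$, so $ma^2\le a\le1$. In that case $r^4a^2=r^4k^4\rho^8/d^2\le r^4/(\rho\sqrt d)\le r^3/\sqrt d$, which again gives (4).

**The mirror.** Let $q=2u/a$ and $u'=u/(1-q)$. Since $a\ge16\beta$, we have $q\le1/2$ and $u'\le3\beta\le a$. Define a probability measure $M_\sigma$ as follows. Draw a uniform sign $e$. Then, independently for each $b$, set block $b$ to
$$
e\sigma_ba\mathbf 1\ \text{ with probability }q,\qquad -e\sigma_bu'\mathbf 1\ \text{ with probability }1-q.
$$
Given $e$, the likelihood ratio of block $b$ is
$$
1+e\sigma_b\big(2uW-(1-q)A_{u'}\big)+qB_a+(1-q)B_{u'}.
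$$
Put $F=u(2W-S)$. By Lemma 3.2, $k(\|F\|^2+q^2\|B_a\|^2)\le Cr^2$. Using Lemmas 3.1 and 3.2 to replace $A_{u'}$ by $u'S$ and $B_{u'}$ by $0$, we obtain
$$
L[M_\sigma]=\mathbb E_e\prod_b\big(1+e\sigma_bF(x_b)+qB_a(x_b)\big)+O(\sqrt\tau).
$$
Let $M_0$ have independent blocks, equal to $\pm a\mathbf 1$ with probability $q/2$ each and to $0$ otherwise. Then $L[M_0]=\prod(1+qB_a(x_b))$.

In both products, the terms of degree at least three sum to $O(r^3)$. Among the lower terms, averaging over $e$ removes those with exactly one factor $F$. Hence
$$
L[M_\sigma]=L[M_0]+u^2E_2(2W-S)+O(\sqrt\tau).\tag{5}
$$

**The background.** We now need a quadratic term with a negative coefficient, which we obtain from complex weights. Let
$$
\gamma=\frac{4u}a,\qquad R=\min\Big\{1,\ \frac1{\sqrt{da^3}},\ \frac{\sqrt k}{da^2}\Big\}.
$$
The two lower bounds on $a$, together with $k\rho^4\le1$, imply
$$
8\ell^2k\gamma^2\le\frac{k\rho^2}{da^2}\le R.\tag{6}
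$$
Define a complex measure of total mass one by
$$
\omega_{p,\sigma}=\bigotimes_{b=1}^k\Big((1-p)\delta_0+\frac{p+\mathrm i\sigma_b\gamma}2\delta_{a\mathbf 1}+\frac{p-\mathrm i\sigma_b\gamma}2\delta_{-a\mathbf 1}\Big).
$$
Its likelihood ratio is a polynomial in $p$ with coefficients in $L^2(D)$:
$$
G(p)=L[\omega_{p,\sigma}]=\prod_b\big(1+pB_a(x_b)+\mathrm i\sigma_b\gamma A_a(x_b)\big).
$$
For complex $p$ with $|p|\le R$, orthogonality and Lemma 3.2 give
$$
\|G(p)\|^2\le\exp\big(CR^2(da^3+d^2a^4/k)+Cr^2\big)\le C.
$$
By Cauchy's estimate, the coefficient of $p^s$ has norm at most $CR^{-s}$.

Take $t_j,w_j$ from Lemma 2.3, and set $p_j=Rt_j$ and $\nu_\sigma=\sum_jw_j\operatorname{Re}\omega_{p_j,\sigma}$. This is a signed measure of total mass one. Extrapolation is exact up to degree $\ell$, and the higher powers contribute at most $4\sum_{s>\ell}C2^{-s}\le Cr^3$. Thus, using Lemma 3.1 once more,
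$$
L[\nu_\sigma]=\operatorname{Re}G(0)+O(r^3)=1-16u^2E_2(W)+O(r^3).
$$

It remains to make this measure positive. For $p\in(0,1]$, the absolute value $|\omega_{p,\sigma}|$ **does not depend on $\sigma$**. Its mass is
$$
\big(1-p+\sqrt{p^2+\gamma^2}\big)^k\le\exp\big(k\gamma^2/(2p)\big).
$$
By (6), $k\gamma^2\le p_j$ for every $j$. So $\sum_j|w_j||\omega_{p_j,\sigma}|$ has mass at most $4\sqrt e<7$. Add mass at $0$ to obtain a positive measure $\bar\nu$ of mass exactly $7$. It does not depend on $\sigma$, and it dominates every $|\nu_\sigma|$. Therefore
$$
Q_\sigma=\frac{\bar\nu+\nu_\sigma}8,\qquad Q_0=\frac{\bar\nu+\delta_0}8
$$
are probability measures, and
$$
L[Q_\sigma]=L[Q_0]-2u^2E_2(W)+O(r^3).\tag{7}
$$

**Combining the outliers.** Set
$$
P_\sigma=(1-\alpha)\delta_{\mu_\sigma}+\frac\alpha3\big(\delta_{-\beta s_\sigma}+M_\sigma+Q_\sigma\big),\qquad P_0=\Big(1-\frac{2\alpha}3\Big)\delta_0+\frac\alpha3(M_0+Q_0).
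$$
By (3), (5), (7), and then (1),
$$
\begin{aligned}
L[P_\sigma]-L[P_0]&=\frac\alpha3u^2\big(E_2(S)+E_2(2W-S)-2E_2(W)\big)+O(\alpha\sqrt\tau)\\
&=\frac{2\alpha}3u^2E_2(W-S)+O(\alpha\sqrt\tau).
\end{aligned}
$$
Finally, Lemma 3.2 and (4) give
$$
u^2\|E_2(W-S)\|\le u^2k\|W-S\|^2\le Cr^2(a+ma^2)\le C\sqrt\tau.\qquad\square
$$

## 3.4 From Likelihood Ratios to Sample Complexity

We return to the parameters of Theorem 1.1. If $km<d$, we pad all shift vectors with zeros. This does not change the norms of their likelihood ratios.

**Lemma 3.4.** *Let $\mu_\sigma=hs_\sigma$ with $h>0$ and $\|\mu_\sigma\|\ge8\varepsilon$. Suppose that probability measures $P_\sigma$ and $P_0$ satisfy, for all $\sigma\in\{\pm1\}^k$,*
$$
P_\sigma(\{\mu_\sigma\})\ge1-\alpha/10,\qquad P_0(\{0\})\ge\tfrac12,\qquad\|L[P_\sigma]-L[P_0]\|^2\le\Delta.
$$
*Then $n^*(d,\alpha,\varepsilon)\ge ck/\Delta$.*

*Proof.* Draw $\sigma$ uniformly, and then draw $z_1,\dots,z_n$ independently from $P_\sigma$. By Markov's inequality, there are more than $\alpha n$ outliers with probability at most $1/10$. So an estimator satisfying Definition 1 fails in this experiment with probability at most $1/3+1/10<0.44$.

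Since $L[P_0]\ge1/2$, we have $\mathrm{KL}(P_\sigma*D\,\|\,P_0*D)\le\chi^2(P_\sigma*D\,\|\,P_0*D)\le2\Delta$. The signs are independent, so the full sample $X$ satisfies
$$
\sum_bI(\sigma_b;X)\le I(\sigma;X)\le2n\Delta.
$$
Guess $\sigma_b$ by the sign of the sum of block $b$ of $\hat\mu$. Suppose $n\le ck/\Delta$ for a small enough $c$. By the binary Fano inequality and concavity of entropy, the expected fraction of wrong guesses is at least $0.49$. So, with probability at least $0.47$, at least $0.02k$ guesses are wrong.

Each wrong guess contributes at least $mh^2$ to the squared error. On this event, $\|\hat\mu-\mu_\sigma\|^2\ge0.02\|\mu_\sigma\|^2>\varepsilon^2$, a contradiction. □

*Proof of Theorem 1.1, part 1.* Let $r_0$ be a sufficiently small absolute constant.

Suppose first that $r>r_0$. Take $k=d$, $h=8\varepsilon/\sqrt d$, $P_\sigma=\delta_{\mu_\sigma}$, and $P_0=\delta_0$. Lemmas 3.1 and 3.2 give $\Delta\le C\varepsilon^2$, so $n^*\ge cd/\varepsilon^2$. This suffices, because $k_*\le r_0^{-3}\sqrt d$ here.

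Now suppose that $r\le r_0$. We use Sections 3.2 and 3.3 with $(\alpha/10,240r)$ in place of $(\alpha,r)$, so that $\|\mu_\sigma\|\ge8\varepsilon$.

In regime IV, take $k=d$ and $P_0=\delta_0$. Let $P_\sigma$ be the measure in (3), with the missing mass placed at $0$. Since $u^2\|E_2(S)\|\le Cr^2$ and $\tau\le Cr^4$, we have $\Delta\le C\alpha^2r^4$. Lemma 3.4 gives $n^*\ge cd/(\alpha^2r^4)$.

In regimes I–III, the parameter $\rho$ of Lemma 3.3 is of order $r\log(2/r)$. Take
$$
k=\Big\lfloor\min\big\{d,\ (d/2)^{3/8}\rho^{-9/4},\ \rho^{-4}\big\}\Big\rfloor,\qquad m=\lfloor d/k\rfloor.
$$
For small $r_0$, we have $k\ge1$ and $k\ge ck_*/\log^4(2/r)$. Since $km\ge d/2$, Lemma 3.3 applies in dimension $km$.

The assumption $d\le r^{-6}$ gives $r^6\le r^3/\sqrt d$. The bound $k_*\ge\sqrt d$ gives $r^4/k\le Cr^4\log^4(2/r)/\sqrt d\le Cr^3/\sqrt d$. Thus $\Delta\le C\alpha^2r^3/\sqrt d$, and Lemma 3.4 finishes the proof. □

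# Chapter 4. Algorithm for Robust Mean Estimation

Let $\Lambda=C_0\log(d/\varepsilon)$, where $C_0$ is a sufficiently large constant. Each step uses a fresh *batch*: $N$ independent samples with fixed centers $z_j$, of which at most $2\alpha N$ differ from $\mu$.

## 4.1 Deconvolving Clipped Coordinates

Let $f$ be a $C^2$ function with $f,f',f''$ bounded. For one-dimensional Laplace noise $\eta$, two integrations by parts give
$$
\mathbb E[(f-f'')(z+\eta)]=f(z).
$$
This classical identity (see [SC90]) is the spatial form of the division by the characteristic function in [Li23].

Fix an odd $C^2$ function $\psi$ with $0\le\psi'\le1$ that equals $x$ on $[-1,1]$ and is constant on $[2,\infty)$. For $0<a\le1$, set
$$
\psi_a(x)=a\psi(x/a),\qquad g_a=\psi_a-\psi_a'',\qquad \tilde g_a=\psi_a^2-(\psi_a^2)''.
$$
Then $g_a(z+\eta)$ and $\tilde g_a(z+\eta)$ have means $\psi_a(z)$ and $\psi_a(z)^2$. Both second derivatives vanish outside $[-2a,2a]$, and the noise density is bounded. Hence, for every $z$,
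$$
|\psi_a|\le2a,\quad |g_a|\le\frac Ca,\quad \mathbb E g_a(z+\eta)^2\le\frac Ca,\quad |\tilde g_a|\le C,\quad \mathbb E\tilde g_a(z+\eta)^2\le Ca.\tag{8}
$$

## 4.2 Choosing Among Candidates

**Lemma 4.1.** *Let $\mathcal C\subset\mathbb R^d$ be a finite set of diameter at most $200\alpha$ that contains a point within distance $t>0$ of $\mu$. From a batch of size $N\ge C\alpha\sqrt d\,t^{-3}(\log|\mathcal C|+\Lambda)$, one can find a point within distance $5t$ of $\mu$, with probability at least $1-e^{-\Lambda}$.*

*Proof.* Consider candidates $\theta,\theta'$ whose difference $v=\theta'-\theta$ has norm at least $4t$. Let $o$ be their midpoint and $b_i=|v_i|/(200\alpha)$, so that $|v_i|\le b_i\le1$. Omitting coordinates with $v_i=0$, define
$$
f(z)=\sum_iv_i\psi_{b_i}(z_i-o_i),\qquad H(\theta,\theta')=\frac1N\sum_{j,i}v_i\,g_{b_i}(X_{ji}-o_i).
$$
The function $f$ is $\|v\|$-Lipschitz, with $f(\theta)=-\|v\|^2/2$ and $|f|\le\|v\|^2/(100\alpha)$. If $\|\theta-\mu\|\le t$, then
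$$
\mathbb EH(\theta,\theta')\le f(\mu)+4\alpha\sup|f|\le-\frac{\|v\|^2}4+\frac{\|v\|^2}{25}\le-\frac{\|v\|^2}5.
$$
By (8), the independent summands $v_ig_{b_i}(X_{ji}-o_i)$ are bounded by $C\alpha$. Their total variance per sample is at most $C\alpha\|v\|_1\le C\alpha\sqrt d\|v\|$. Since $\|v\|\le1$, Bernstein's inequality gives
$$
\Pr[H(\theta,\theta')\ge0]\le2\exp\big(-cNt^3/(\alpha\sqrt d)\big).
$$
Output any $\theta$ for which $H(\theta,\theta')<0$ for all candidates $\theta'$ at distance at least $4t$. By a union bound, a fixed candidate within $t$ of $\mu$ qualifies. As $H$ is antisymmetric, no candidate at distance $4t$ or more from that one qualifies. □

**Corollary 4.2.** *Let $\varepsilon/(5\sqrt d)\le t\le\alpha$. From two batches of size $N\ge C\alpha\Lambda/t^3$, a polynomial time algorithm finds $\theta$ such that $\|\theta-\mu\|_\infty\le5t$ with probability at least $1-2de^{-\Lambda}$. This holds for any noise with Laplace marginals.*

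*Proof.* In each coordinate, take the median of the first batch. Then apply Lemma 4.1 with $d=1$ to a grid of spacing $t$ within distance $100\alpha$ of that median. Lemma 2.2 and a union bound give the claim. □

Taking $t=\varepsilon/(5\sqrt d)$ gives $\ell_2$ error $\varepsilon$ from $O(\alpha d^{3/2}\Lambda/\varepsilon^3)$ samples. This is the bound for regime I.

## 4.3 Reducing the Dimension

**Lemma 4.3.** *Suppose $\|\mu\|\le100\alpha$ and $\|\mu\|_\infty\le d^{-1/3}$. Let $V$ be a known subspace of dimension $k\ge1$, with orthogonal projection $\Pi$. Choose one of the following settings:*

- *(A) $a=1$, $\Gamma=\Pi$, and $T=\sqrt k$;*
- *(B) any $a\in[d^{-1/3},1]$, $\Gamma=I$, and $T=\sqrt{da}$.*

*Suppose the batch size satisfies*
$$
\frac{C\Lambda}{a^2}\Big(\frac k{\alpha^2r^4}+\frac d{\alpha r^2}\Big)\le N\le e^{\Lambda/2}.\tag{9}
$$
*Then one can find a subspace $V'\subseteq V$, with projection $\Pi'$, and a vector $\theta\in V\cap V'^\perp$ such that, with probability at least $1-1/\Lambda$,*
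$$
\dim V'\le C_1\Lambda T/r^2,\qquad\|\theta-(\Pi-\Pi')\mu\|\le12\varepsilon.
$$
*Here $C_1\ge1$ is an absolute constant.*

*Proof.* For a sample $X=z+\eta$, apply our functions coordinate-wise to define $y=\psi_a(z)$, $Y=g_a(X)$, and $\xi=Y-y$. For an inlier, $y=\mu$.

Let $M$ be the matrix with off-diagonal entries $Y_iY_{i'}$ and diagonal entries $\tilde g_a(X_i)$. Then $\mathbb EM=yy^{\mathrm T}$, and
$$
M-yy^{\mathrm T}=\operatorname{offdiag}(\xi\xi^{\mathrm T})+y\xi^{\mathrm T}+\xi y^{\mathrm T}+\operatorname{diag}(\zeta),\tag{10}
$$
where $\zeta_i=\tilde g_a(X_i)-y_i^2-2y_i\xi_i$. By (8), the $\zeta_i$ are independent, have mean zero, and are bounded by $C$.

**Filtering.** For each sample, independently choose a uniformly random subset $J\subseteq[d]$. We write $y',M'$ for the restrictions to the coordinates in $J$, and $y'',Y'',M''$ for the restrictions to its complement. In both cases, the other entries are set to zero.

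For each sample, except with probability $Ce^{-\Lambda}$,
$$
\big|\operatorname{tr}(\Gamma M')-\|\Gamma y'\|^2\big|\le C\Lambda T+C\sqrt\Lambda\,\|\Gamma y'\|,\tag{11}
$$
$$
\big|\|\Gamma y'\|-\|\Gamma y''\|\big|\le C\sqrt\Lambda.\tag{12}
$$
To prove (11), condition on $J$. In setting (A), the $\xi_i$ are bounded by $C$ and $\|\Pi\|_F=\sqrt k$. Apply Hanson–Wright to the first term of (10), and Hoeffding's inequality to the others. In setting (B), apply Bernstein's inequality to $\sum_{i\in J}\tilde g_a(X_i)$, whose variance is at most $Cda$.

For (12), observe that $\|\Gamma y'\|^2-\|\Gamma y''\|^2=\sum_i\pm y_i(\Gamma y)_i$, with independent uniform signs. Hoeffding's inequality bounds its absolute value by $C\sqrt\Lambda\|\Gamma y\|\le C\sqrt\Lambda(\|\Gamma y'\|+\|\Gamma y''\|)$.

Set $w_j=1$ if $\operatorname{tr}(\Gamma M_j')\le C_2\Lambda T$, for a large constant $C_2$, and $w_j=0$ otherwise. Except with probability $Ce^{-\Lambda/2}$, (11) and (12) hold for all samples. On this event, every inlier has $w_j=1$, because $\|\Gamma y_j'\|\le\|\mu\|\le1$. Moreover, every sample with $w_j=1$ satisfies
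$$
\|\Pi y_j''\|^2\le\|\Gamma y_j''\|^2\le C\Lambda T.
$$

Condition on all the sets $J$ and on the coordinates observed in them, and assume that this event holds. The vectors $u_j=w_j\Pi y_j''$ are now fixed, and the noise in the remaining coordinates is still independent Laplace noise. Define
$$
\bar u=\frac1N\sum u_j,\quad \Sigma=\frac1N\sum u_ju_j^{\mathrm T},\quad \hat u=\frac1N\sum w_j\Pi Y_j'',\quad \hat\Sigma=\frac1N\sum w_j\Pi M_j''\Pi.
$$
The observable quantities $\hat u$ and $\hat\Sigma$ are conditionally unbiased for $\bar u$ and $\Sigma$. Also,
$$
\operatorname{tr}\Sigma\le\|\mu\|^2+C\alpha\Lambda T\le C\alpha\Lambda T.
$$

**Estimating the second moment.** Let $\lambda=\alpha r^2$. Let $G=(\Sigma+\lambda\Pi)^{-1/2}$ on $V$ and $G=0$ on $V^\perp$. The independent mean-zero matrices
$$
Z_j=w_jG(M_j''-y_j''y_j''^{\mathrm T})G
$$
have norm at most $Cd/(a^2\lambda)$. For any vectors $v,\tilde v$, equations (8) and (10) give
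$$
\operatorname{Var}(v^{\mathrm T}M''\tilde v)\le C\Big(\frac{\|v\|^2\|\tilde v\|^2}{a^2}+\frac{\langle v,y''\rangle^2\|\tilde v\|^2+\langle\tilde v,y''\rangle^2\|v\|^2}a\Big).
$$
Fix a unit vector $e\in V$. Take $\tilde v=Ge$ and $v=Gf$, and sum over an orthonormal basis $f$ of $V$. Since $G\Sigma G\preceq\Pi$ and $a\lambda\le1$,
$$
\frac1N\sum_j\mathbb E\|Z_je\|^2\le C\Big(\frac k{a^2\lambda^2}+\frac{\operatorname{tr}(G\Sigma G)+k\,e^{\mathrm T}G\Sigma Ge}{a\lambda}\Big)\le\frac{Ck}{a^2\lambda^2}.
$$
By (9) and the matrix Bernstein inequality, $\|\frac1N\sum Z_j\|\le\frac12$ except with probability $e^{-\Lambda}$. Equivalently,
$$
\tfrac12\Sigma-\tfrac\lambda2\Pi\preceq\hat\Sigma\preceq\tfrac32\Sigma+\tfrac\lambda2\Pi.
$$

Let $V'$ be spanned by the eigenvectors of $\hat\Sigma$ with eigenvalue greater than $2\lambda$. Every unit vector $e\in V'$ has $e^{\mathrm T}\Sigma e\ge\lambda$. So $\dim V'\le\operatorname{tr}\Sigma/\lambda\le C_1\Lambda T/r^2$. On the other hand, every unit vector $e\in V\cap V'^\perp$ has $e^{\mathrm T}\Sigma e\le5\lambda$.

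**Estimating the mean outside $V'$.** Let $\mathcal I$ be the set of inliers, and let $u_{\mathcal I}$ be the average of $\Pi y_j''$ over $\mathcal I$. Since all inliers are kept,
$$
\bar u-u_{\mathcal I}=\frac1N\sum c_ju_j,
$$
where $c_j=1$ for outliers and $c_j=1-N/|\mathcal I|$ for inliers. We have $\frac1N\sum c_j^2=N/|\mathcal I|-1\le3\alpha$. By Cauchy–Schwarz,
$$
\|(\Pi-\Pi')(\bar u-u_{\mathcal I})\|\le\sqrt{15\alpha\lambda}\le4\varepsilon.
$$

Conditionally, $\mathbb E\|\hat u-\bar u\|^2\le Ck/(aN)$. Over the choice of the sets $J$, we also have $\mathbb E\|u_{\mathcal I}-\Pi\mu/2\|^2\le\|\mu\|^2/|\mathcal I|$. By (9) and Markov's inequality, both of these errors are at most $\varepsilon$, except with probability $1/(2\Lambda)$. Therefore $\theta=2(\Pi-\Pi')\hat u$ has error at most $2(4\varepsilon+\varepsilon+\varepsilon)=12\varepsilon$. □

## 4.4 High-Dimensional Case

*Proof of Theorem 1.1, part 2.* We use $O(\log(2d))$ batches, each of size
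$$
N=\Big\lceil C\Lambda^3\frac{k_*\sqrt d}{\alpha^2r^3}\Big\rceil.
$$
For large $C_0$, we have $N\le e^{\Lambda/2}$. The samples arrive in random order. So, by the Chernoff bound for sampling without replacement [Hoe63], each batch has at most $2\alpha N$ outliers except with probability $e^{-\alpha N/3}$. Condition on an order for which this holds in every batch.

Regime I follows from Corollary 4.2. From now on, assume that we are in one of the other regimes, so that $k_*\ge\sqrt d/r$.

**Preprocessing.** Corollary 4.2, with $t=\alpha d^{-1/3}$, gives a cube of side $10t$ that contains $\mu$. Project the estimate of Lemma 2.2 onto this cube, which does not increase its distance to $\mu$. Move the origin to the resulting point. Now $\|\mu\|\le100\alpha$ and $\|\mu\|_\infty\le d^{-1/3}$.

**First reduction.** Put $K=2C_1\Lambda$ and start with $V=\mathbb R^d$. While $k=\dim V$ exceeds $K^2r^{-4}$, apply Lemma 4.3 in setting (A) and replace $V$ by $V'$. Each round at least halves the dimension. Condition (9) holds because $d/r^4\le k_*\sqrt d/r^3$. In regimes III and IV, $k_*\ge r^{-4}$, so we end with $k\le K^2k_*$.

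**Second reduction (regime II only).** While $k>Kk_*$, apply Lemma 4.3 in setting (B) with
$$
a=\frac{k^2r^4}{K^2d}.
$$
This choice gives $C_1\Lambda\sqrt{da}/r^2=k/2$, so each round again at least halves the dimension. We check the hypotheses of the lemma.

Since $k\le\min\{d,K^2r^{-4}\}\le K\sqrt d\,r^{-2}$, we have $a\le1$. Writing $k=xKk_*$ with $x\ge1$, we get $a=x^2d^{-1/4}r^{-1/2}\ge d^{-1/3}$ and
$$
\frac k{a^2r^4}=\frac K{x^3}\cdot\frac{k_*\sqrt d}{r^3}.
$$
In regime II, $r^2d\le k_*\le k$, so the second term in (9) is at most the first. Hence (9) holds.

**Final search.** There are at most $1+\log_2d\le\Lambda/100$ rounds in total. Let $V$ be the final subspace, and let $\theta$ be the sum of the vectors returned by the rounds. Their errors lie in mutually orthogonal subspaces. So $\theta$ is within $1.2\varepsilon\sqrt\Lambda$ of the projection of $\mu$ onto $V^\perp$.

Take an $\varepsilon$-net of the ball of radius $100\alpha$ in $V$, and translate it by $\theta$ to obtain $\mathcal C$. This set contains a point within $2\varepsilon\sqrt\Lambda$ of $\mu$, and
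$$
\log|\mathcal C|\le K^2k_*\log(1+200/r)\le C\Lambda^3k_*.
$$
Lemma 4.1 now returns an estimate with error at most $10\varepsilon\sqrt\Lambda$. For large $C_0$, all the failure probabilities sum to less than $1/3$.

To obtain error $\varepsilon$, run the procedure with accuracy parameter $\varepsilon/(C\sqrt\Lambda)$. The function $k_*\sqrt d/r^3$ is continuous and is piecewise a power of $1/r$, with exponent at most $7$. So this change costs only a polylogarithmic factor. □

# Chapter 5. Future Work

The main remaining question is computational. Outside regime I, our estimator searches exponentially large nets, both in preprocessing and in the final subspace. The test of Lemma 4.1 depends nonlinearly on the pair of candidates, and we do not know whether a polynomial time procedure can attain the same rates.

The exponents in Theorem 1.1 come from the term $mu^3$ in Lemma 3.2, which measures the kink of the Laplace density. Product distributions with other singularities will have a different power there, and may require cancelling terms of degree three or higher. It would be interesting to know how many regimes they have. The exact logarithmic factors, and the behavior as $\alpha$ approaches $1/2$, are also not determined by our arguments.
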